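# The sample size needed to invert a sparse volatility matrix

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We consider independent Gaussian returns on $p$ assets whose volatility matrix has been constant over the last $N$ of $T$ periods. The correlation matrix has eigenvalues in $[\epsilon,M]$ and at most $s$ non-zero entries per row, all large enough to be located by thresholding. We show that the effective dimension for inverting it is $d=\min(sM/\epsilon,p)$. Under mild restrictions on the parameters, every estimator has worst-case relative operator-norm error of order at least $\min\{1,(d/N)^{1/2}\}$, even if the zero pattern is known. In particular, a matrix with at most ten non-zero entries per row can require of order $p$ observations. A weighted estimator attains the bound without knowing $N$, $s$, $\epsilon$ or $M$, provided that $d\ge\log^4(pT)$ and that $N$ exceeds a multiple of $d+\log^5(pT)$. Under these conditions, in the class $M=s$ of Fryzlewicz (2013) with $s^2/\epsilon\le p$, the optimal rate for the inverse is $s\epsilon^{-3/2}N^{-1/2}$, whereas his argument gives $s\epsilon^{-2}(\log p/N)^{1/2}$. For small $\epsilon$, the slower rate cannot be improved for his hard-thresholding estimator. It becomes optimal for all estimators if small non-zero correlations are permitted, $p\ge(s/\epsilon)^4$ and $N$ is large enough.

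*Some key words*: Condition number; Covariance graph; Expander; Markowitz portfolio; Minimax lower bound; Sparsity; Thresholding; Volatility matrix.

## 1. INTRODUCTION

In portfolio allocation, a volatility matrix is usually estimated in order to be inverted. An optimizer looks for combinations of assets with small variance, so the estimate has to be accurate for these combinations in relative terms. An error that is small in the operator norm can still exceed the entire variance of a well-hedged portfolio.

Fryzlewicz (2013) estimates a sparse, piecewise constant volatility matrix by Haar–Fisz smoothing of each entry, followed by thresholding in the time domain. Suppose that an interval of constancy contains $N$ observations, the variances equal one, each row has at most $s$ non-zero entries, and the eigenvalues are at least $\epsilon$. His Theorem 1 gives an operator-norm error of order $s(\log p/N)^{1/2}$. Part (c) transfers this bound to the inverse with an unspecified constant. The underlying perturbation argument, which applies once the error is below $\epsilon/2$, yields the rate

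$$
s\,\epsilon^{-2}(\log p/N)^{1/2}. \tag{1}
$$

That theorem combines two unusual features. The largest eigenvalue is allowed to be as large as $s$, and the non-zero correlations are required to be large enough for the zero pattern to be recovered exactly. Stable invertibility also guides the choice of both the window and the threshold in §4 of that paper. We ask how many observations stable inversion requires under these assumptions, and how far (1) can be improved.

Thresholding of stationary covariance matrices was studied by Bickel & Levina (2008) and El Karoui (2008). Cai & Zhou (2012) proved it minimax optimal in the operator norm. Their lower bound uses well-conditioned matrices with undetectably small entries, so it does not apply when the pattern is recoverable, and it does not give the dependence on $\epsilon$. For a known pattern, Levina & Vershynin (2012) and Chen et al. (2012) analyse the sample covariance matrix with the known zeros imposed. If the largest eigenvalue is at most $M$, the bound of Chen et al. (2012) leads to a relative error with leading term $\epsilon^{-1}(sM\log p/N)^{1/2}$.

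Likelihood methods for known zeros and other linear constraints were developed by Anderson (1973) and Chaudhuri et al. (2007). The finite-sample guarantees of Zwiernik et al. (2017) require more observations than variables. When it is the inverse that is sparse, its graph can be learnt without a bound on the condition number (Misra et al., 2020). We are not aware of an earlier lower bound showing that conditioning increases the effective dimension of a covariance model with known zeros.

In this work, we show that the effective dimension is the row sparsity times the condition number, capped at $p$. The lower bound comes from a market in which a single hedged portfolio inherits the unknown covariances of many assets. The upper bound is attained, up to an additive polylogarithmic term in the dimension, by an estimator that also selects its own window. Under the conditions given in §4·1, it follows that (1) can be improved by a factor of order $(\log p/\epsilon)^{1/2}$, and by no more. We then show that this gain requires both a different estimator and a lower bound on the non-zero correlations.

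## 2. THE MULTIVARIATE MODEL

Let $X_1,\ldots,X_T$ be independent, with $X_t\sim N\{0,\Sigma(t/T)\}$ in $\mathbb R^p$, where $p\ge2$, $T\ge3$ and all volatility matrices are positive-definite. The target is the current matrix $\Sigma=\Sigma(1)$. We assume that $\Sigma(t/T)=\Sigma$ for $T-N<t\le T$, with $N$ unknown, and make no assumption about the number, spacing or size of the earlier changes.

Write $\Sigma=D\Gamma D$, where $D$ is the diagonal matrix of standard deviations. For an integer $1\le s\le p$ and numbers $0<\epsilon\le1\le M$ and $0\le\rho\le1$, let $\mathcal U(s,\epsilon,M,\rho)$ be the class of $p\times p$ correlation matrices such that:

(i) each row has at most $s$ non-zero entries;

(ii) all eigenvalues lie in $[\epsilon,M]$;

(iii) each non-zero entry has modulus at least $\rho$.

Condition (i) already bounds the eigenvalues by $s$. Hence the class $\mathcal U\{c_0(p),\epsilon_0\}$ of Fryzlewicz (2013) corresponds to $M=s=c_0(p)$ and $\epsilon=\epsilon_0$. His conditions on the time-domain threshold impose (iii), with $\rho$ at least a multiple of $(\log p/N)^{1/2}$. We put

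$$
d=\min(sM/\epsilon,\,p),\qquad \ell=\log(pT),\qquad \psi(x)=\min(x\ell,\;x+\ell^4).
$$

Let $\|\cdot\|$ denote the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\mathrm{cond}(W)=\lambda_{\max}(W)/\lambda_{\min}(W)$. We write $A\preceq B$ if $B-A$ is positive semidefinite, and $\pm A\preceq B$ if $-B\preceq A\preceq B$. Sample covariance matrices are not centred.

The relative error of a symmetric estimate $\hat\Sigma$ is

$$
L(\hat\Sigma)=\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|=\sup_{w\ne0}\left|\frac{w^{\rm T}\hat\Sigma w}{w^{\rm T}\Sigma w}-1\right|.
$$

If $L(\hat\Sigma)<1$, then $\hat\Sigma$ is positive-definite. For a known vector $\mu\ne0$, the Markowitz portfolio $w_*=\Sigma^{-1}\mu/(\mu^{\rm T}\Sigma^{-1}\mu)$ minimizes the variance subject to $w^{\rm T}\mu=1$. The regret of a portfolio $w$ satisfying this constraint is

$$
\mathrm{Reg}(w)=\frac{w^{\rm T}\Sigma w}{w_*^{\rm T}\Sigma w_*}-1=\frac{(w-w_*)^{\rm T}\Sigma(w-w_*)}{w_*^{\rm T}\Sigma w_*}.
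$$

## 3. WEIGHTED ESTIMATION OF THE VOLATILITY MATRIX

### 3·1. *Methodology and theory*

A pattern $G$ is a symmetric set of index pairs containing the diagonal. Let $\mathcal S_G$ be the space of symmetric matrices that vanish outside $G$. For a positive-definite weight matrix $W$, define

$$
\Pi_W(S)=\mathop{\rm arg\,min}_{H\in\mathcal S_G}\|W^{-1/2}(S-H)W^{-1/2}\|_F .
$$

The unweighted projection $\Pi_I$ sets the entries outside $G$ to zero. A weight close to $\Sigma$ stabilizes the variances and covariances of all the entries jointly, whereas the Fisz transform stabilizes them one at a time. The weighted projection uses the sample covariances outside $G$, whose means are zero, to cancel noise in the others.

The algorithm takes a threshold $\lambda_1\in(0,1/2]$ and uses a sufficiently large absolute integer constant $K$. For each power of two $n$ with $K\ell/\lambda_1^2\le n\le T/3$, divide the last $3n$ observations into three blocks of length $n$ and carry out Steps 1–3.

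*Step* 1. From the first block, compute the diagonal matrix $\hat D$ of sample standard deviations. Let $G$ consist of the pairs whose sample correlation exceeds $\lambda_1$ in modulus, and let $\hat s$ be its largest row count. Replace each $X_t$ in the other two blocks by $\hat D^{-1}X_t$.

*Step* 2. If $n\ge K(p+\ell^4)$, let $W$ be the sample covariance matrix of the second block. Otherwise, take disjoint parts of that block of sizes $n_j=K(2^j\hat s+\lceil\ell^4\rceil)$ $(j=0,\ldots,J)$, with $J$ as large as possible. Denote their sample covariance matrices by $S_j$. Starting from $H_0=\Pi_I(S_0)$, compute

$$
W_j=H_j+2^{-j}\|H_0\|\,I,\qquad H_{j+1}=\Pi_{W_j}(S_{j+1}),
$$

and stop at $W=W_J$.

*Step* 3. Let $S$ be the sample covariance matrix of the third block. Put $\hat d=\min\{\hat s\,\mathrm{cond}(W),p\}$ and

$$
\mathcal C_n=\Big\{A\in\mathcal S_G:\ \pm\{\hat D^{-1}A\hat D^{-1}-\Pi_W(S)\}\preceq K\{\psi(\hat d)/n\}^{1/2}\,W\Big\}.
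$$

If Step 2 cannot be completed, because the first part does not fit or a weight is not positive-definite, let $\mathcal C_n$ be the set of all symmetric matrices.

*Step* 4. Find the largest $n$ for which $\bigcap_{n'\le n}\mathcal C_{n'}$ is non-empty. Let $\hat\Sigma$ be the element of this intersection with the smallest Frobenius norm.

Steps 2 and 3 solve linear least-squares problems, and Step 4 solves semidefinite programs. Iterated weighted projection is the scoring method of Anderson (1973). Improving a preconditioner in stages is an idea used for private covariance estimation by Kamath et al. (2019) and, with a halving ridge term, for graph sparsification by Kapralov et al. (2017). Step 4 is the intersection rule of Goldenshluger & Nemirovski (1997).

THEOREM 1. *There are absolute constants $K$, $C_0$ and $C_1$ with the following property. Assume that $\Gamma\in\mathcal U(s,\epsilon,M,\rho)$ and*

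$$
N\ge C_0(d+\ell^5),\qquad C_0(\ell/N)^{1/2}\le\lambda_1\le\rho/2 .
$$

*With probability at least $1-(pT)^{-1}$, the estimate $\hat\Sigma$ is positive-definite, vanishes wherever $\Sigma$ does, and satisfies:*

(a) $L(\hat\Sigma)\le C_1\{\psi(d)/N\}^{1/2}$;

(b) $\|D(\hat\Sigma^{-1}-\Sigma^{-1})D\|\le C_1\epsilon^{-1}\{\psi(d)/N\}^{1/2}$;

(c) $\mathrm{Reg}(\hat w)\le C_1\psi(d)/N$ *for every* $\mu\ne0$, *where* $\hat w=\hat\Sigma^{-1}\mu/(\mu^{\rm T}\hat\Sigma^{-1}\mu)$.

If $d\ge\ell^4$, then $\psi(d)\le2d$ and the bounds contain no logarithmic factor. Up to constants, the range of $\lambda_1$ is that of Fryzlewicz (2013) at the same confidence level. His condition on the size and isolation of the nearest change-point is not needed.

### 3·2. *The role of the condition number*

Let $A_1,A_2,\ldots$ be a Frobenius-orthonormal basis of the whitened model $W^{-1/2}\mathcal S_GW^{-1/2}$. The noise that survives projection is governed by $\sum_kA_k^2$. This matrix has trace at most $ps$, so its average eigenvalue is at most $s$, whatever the weight. A count of parameters therefore suggests that about $s$ observations should suffice.

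The relative error, however, depends on the largest eigenvalue. Lemma 1 in Appendix A bounds it by $s\,\mathrm{cond}(W)$. The next section shows that the resulting dependence on the condition number cannot be improved by any estimator.

## 4. LOWER BOUNDS

### 4·1. *Known zero pattern*

Throughout §4, the data are $N$ independent observations from $N(0,\Gamma)$, so that $\Sigma=\Gamma$. The bounds for arbitrary estimators carry over to any interval of constancy of length $N$, even with known end-points, by giving all other observations a fixed distribution.

THEOREM 2. *There is an absolute constant $c>0$ with the following property. Let*

$$
10\le M\le s\le p,\qquad \epsilon\le1/8,\qquad \rho\le(M/s)^{1/2}/70,\qquad N\ge1,
$$

*and put $r=\min\{1,(d/N)^{1/2}\}$. There exist a vector $\mu$ and a finite family in $\mathcal U(s,\epsilon,M,\rho)$, whose members share one zero pattern, such that for any estimators $\hat\Sigma$, $\hat\Omega$ and $\hat w$ with $\hat w^{\rm T}\mu=1$, each of the following has probability at least $1/3$ under some member of the family:*

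(a) $L(\hat\Sigma)\ge cr$;

(b) $\|\hat\Omega-\Gamma^{-1}\|\ge cr/\epsilon$;

(c) $\mathrm{Reg}(\hat w)\ge cr^2$.

The restriction on $\rho$ is the natural one up to its constant. Since $(\Gamma^2)_{i,i}\le M$, no row can contain $s$ entries of modulus greater than $(M/s)^{1/2}$.

When the assumptions of both theorems hold and $d\ge\ell^4$, the upper and lower bounds match up to absolute constants for all three losses. For $d<\ell^4$, we do not determine the exact logarithmic term; the gap is at most of order $\ell^{1/2}$ in (a) and (b), and $\ell$ in (c).

In particular, let $M=s$ and $\ell^4\le s^2/\epsilon\le p$. The optimal rate for the inverse is then

$$
s\,\epsilon^{-3/2}N^{-1/2}. \tag{2}
$$

Thus the linear dependence on $s$ in (1) is unavoidable, even when the pattern is known and all non-zero correlations have modulus at least $1/70$. The logarithm and a factor $\epsilon^{-1/2}$ can be removed.

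### 4·2. *The Haar–Fisz estimator*

Let $S_G=\Pi_I(S)$ be the sample covariance matrix of all $N$ observations, with the true zeros imposed. For a constant volatility matrix, Lemma 3(a) of Fryzlewicz (2013) states that, under his conditions on $p$ and the thresholds, the hard-thresholding estimator $\bar\Sigma^{(h)}$ equals $S_G$ with probability tending to one. The following result therefore applies to that estimator.

THEOREM 3. *There are absolute constants $c,C>0$ with the following property. Let $3\le s\le p$, $\epsilon\le c$ and $N\ge C\log(ep/s)$, and put*

$$
x=c\,s\,\epsilon^{-1}\{\log(ep/s)/N\}^{1/2}.
$$

*For some $\Gamma\in\mathcal U(s,\epsilon,s,1/2)$, the following statements hold together with probability at least $1/3$:*

(a) $L(S_G)\ge x$;

(b) *if $x\ge1$, then $S_G$ is not positive-definite;*

(c) *if $S_G$ is positive-definite, then $\|S_G^{-1}-\Gamma^{-1}\|\ge x/\epsilon$.*

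For $s\le p^{1/2}$, the gap between (1) and (2) is therefore a property of the estimator, and a sharper analysis cannot close it. The estimator can fail to be positive-definite until $N$ is of order $s^2\epsilon^{-2}\log p$. On the same class, Theorem 1 needs $N$ of order $s^2/\epsilon+\ell^5$.

### 4·3. *Small non-zero correlations*

THEOREM 4. *There is an absolute constant $c>0$ with the following property. Let $s\ge10$, $\epsilon\le1/8$, $p\ge(s/\epsilon)^4$ and $N\ge1$, and put*

$$
r=\min\{1,\ s\epsilon^{-1}(\log p/N)^{1/2}\}.
$$

*For any estimators $\hat\Sigma$ and $\hat\Omega$, each of the events $L(\hat\Sigma)\ge cr$ and $\|\hat\Omega-\Gamma^{-1}\|\ge cr/\epsilon$ has probability at least $1/3$ under some $\Gamma\in\mathcal U(s,\epsilon,2,0)$.*

Hard thresholding has operator-norm error of order $s(\log p/N)^{1/2}$ without condition (iii) (Bickel & Levina, 2008), so it attains both bounds when $r$ is below a small constant. Theorem 4 thus supplies the sharp dependence on $\epsilon$ in the lower bound of Cai & Zhou (2012), whose row-by-row mixture argument we adapt. It also shows that the improvement from (1) to (2) depends on condition (iii).

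## 5. EXAMPLE

Take $s=M=10$, $\rho=1/70$ and $\epsilon=1/p$ in Theorem 2. Each asset is correlated with at most nine others, their identities are known, and all these correlations are bounded away from zero. Nevertheless $d=p$. Small relative error or small regret therefore requires of order $p$ observations, as it does for a matrix with no zeros.

The construction places $m$ core positions at the vertices of an expander graph of degree at most three. Each edge carries a risk factor that enters its two end-points with opposite signs. In the equally weighted portfolio all these factors cancel, and only a small residual variance remains. Each core position also has a small unknown covariance with one further position, its satellite.

Although each core position has just one satellite, the portfolio can be hedged with all $m$ of them. One might hope to learn each covariance more accurately from the individual core position than from the portfolio. The spectral gap of the expander limits this gain to a constant factor, because every direction in the core orthogonal to the portfolio is noisy. The investor therefore faces a regression with $m$ unknown coefficients, and $m$ can be of order $1/\epsilon$. For general parameters, each vertex holds of order $M$ core positions and of order $s$ satellites, and $m$ can be of order $M/\epsilon$.

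## A. PROOFS

Throughout, $c$ and $C$ denote positive absolute constants whose values may change. Lemmas 1 and 2 are used for Theorem 1, and Lemmas 3 and 4 for Theorems 2 and 4.

LEMMA 1. *Let $G$ have at most $s$ entries per row, let $W$ be positive-definite, and let $(A_k)$ be a Frobenius-orthonormal basis of $\mathcal L=W^{-1/2}\mathcal S_GW^{-1/2}$. Then*

$$
\Big\|\sum_kA_k^2\Big\|\le d_W=\min\{s\,\mathrm{cond}(W),\,p\}.
$$

*Proof.* Fix a unit vector $u$. The quantity $u^{\rm T}(\sum_kA_k^2)u=\sum_k\|A_ku\|^2$ is the squared Hilbert–Schmidt norm of the map $A\mapsto Au$ on $\mathcal L$. On the space of all $p\times p$ matrices this squared norm equals $p$, which gives one of the bounds.

Let $P_i$ be the orthogonal projection on to the span of $\{W^{-1/2}e_l:(l,i)\in G\}$. Its rank is at most $s$. If $A=W^{-1/2}HW^{-1/2}\in\mathcal L$, then $AW^{1/2}e_i=W^{-1/2}He_i$ lies in the range of $P_i$. With $x=W^{-1/2}u$, it follows that

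$$
Au=\sum_ix_iAW^{1/2}e_i=\mathcal T(AW^{1/2}),\qquad \mathcal T(B)=\sum_ix_iP_iBe_i .
$$

On the space of all matrices, $\mathcal T$ has squared Hilbert–Schmidt norm $\sum_ix_i^2\,\mathrm{rank}(P_i)\le s/\lambda_{\min}(W)$. The map $A\mapsto AW^{1/2}$ has squared operator norm at most $\lambda_{\max}(W)$. Multiplying these bounds proves the result. □

We use the following inequality for a centred Gaussian matrix $Y$. Put $\sigma(Y)^2=\max\{\|E(Y^{\rm T}Y)\|,\|E(YY^{\rm T})\|\}$, let $v(Y)^2$ be the operator norm of the covariance matrix of its entries, and write $[Y]_q=(E\|Y\|^q)^{1/q}$. If $q\ge2$ and both dimensions of $Y$ are at most $e^q$, then

$$
[Y]_q\le C\min\{q^{1/2}\sigma(Y),\ \sigma(Y)+q^{3/2}v(Y)\}. \tag{A1}
$$

For $E\|Y\|$, the first bound is the noncommutative Khintchine inequality, and the second follows from Corollary 2.2, Lemma 2.5 and Remark 2.6 of Bandeira et al. (2023). By Gaussian concentration, passing to the $q$th moment adds at most $Cq^{1/2}\min\{\sigma(Y),v(Y)\}$. The next proof applies (A1) iteratively, following the method of Bandeira et al. (2024).

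LEMMA 2. *In the setting of Lemma 1, let $Q\in\mathcal S_G$ be a covariance matrix with $Q\preceq bW$. Let $S$ be the sample covariance matrix of $n$ independent $N(0,Q)$ vectors, where $d_W+\ell^4\le n\le T$. With probability at least $1-e^{-4\ell}$,*

$$
\pm\{\Pi_W(S)-Q\}\preceq Cb\{\psi(d_W)/n\}^{1/2}\,W .
$$

*Proof.* Put $q=4\ell$. Let $P_{\mathcal L}$ be the Frobenius projection on to $\mathcal L$, and let $Y$ be the $p\times n$ data matrix multiplied by $W^{-1/2}$. Since $Q\in\mathcal S_G$, the matrix to be bounded is

$$
Z=W^{-1/2}\{\Pi_W(S)-Q\}W^{-1/2}=n^{-1}P_{\mathcal L}\{YY^{\rm T}-E(YY^{\rm T})\}.
$$

For an independent copy $Y'$, polarization gives $YY^{\rm T}-Y'Y'^{\rm T}=U_0V_0^{\rm T}+V_0U_0^{\rm T}$, where $U_0=2^{-1/2}(Y+Y')$ and $V_0=2^{-1/2}(Y-Y')$ are independent copies of $Y$. Adding independent centred Gaussian vectors to their columns raises the column covariance to $bI$. Two applications of Jensen's inequality therefore give

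$$
[Z]_q\le2b\,n^{-1}[\Xi]_q,\qquad \Xi=\sum_k\mathrm{tr}(V^{\rm T}A_kU)A_k,
$$

where $U$ and $V$ are independent $p\times n$ standard Gaussian matrices.

Let $\Phi$ be the matrix with columns $\mathrm{vec}(A_kU)$, and let $\Psi=\sum_k\mathrm{vec}(A_kU)\otimes A_k$. Given $U$, the matrix $\Xi$ is Gaussian, its coefficients in the basis $(A_k)$ have covariance $\Phi^{\rm T}\Phi$, and $E(\Xi^2\mid U)=\Psi^{\rm T}\Psi$. Its conditional parameters are thus $v=\|\Phi\|$ and $\sigma=\|\Psi\|$. Both $\Phi$ and $\Psi$ are Gaussian matrices with dimensions at most $(pT)^2$.

We have $E(\Phi^{\rm T}\Phi)=nI$ and $E(\Phi\Phi^{\rm T})=I_n\otimes\sum_kA_k^2$. Since $d_W\le n$, Lemma 1 and (A1) give $[\Phi]_q\le C(n\ell)^{1/2}$. Next,

$$
E(\Psi^{\rm T}\Psi)=n\sum_kA_k^2,\qquad E(\Psi\Psi^{\rm T})=I_n\otimes\Big(\sum_kA_k\otimes A_k\Big)^2 .
$$

The inequality $\pm2A_k\otimes A_k\preceq A_k^2\otimes I+I\otimes A_k^2$ gives $\|\sum_kA_k\otimes A_k\|\le d_W$. Hence $\sigma(\Psi)^2\le nd_W$. Also $\|\Psi\|_F^2=\sum_k\|A_kU\|_F^2\le d_W\|U\|_F^2$ for every $U$, so $v(\Psi)^2\le d_W$. As $n\ge\ell^3$, (A1) yields $[\Psi]_q\le C(nd_W)^{1/2}$.

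Applying (A1) conditionally on $U$ and then integrating, we obtain

$$
[\Xi]_q\le C\min\{q^{1/2}[\Psi]_q,\ [\Psi]_q+q^{3/2}[\Phi]_q\}\le C\{n\psi(d_W)\}^{1/2}.
$$

Markov's inequality gives $\mathrm{pr}(\|Z\|>e[Z]_q)\le e^{-q}$, which completes the proof. □

*Proof of Theorem* 1. Consider a value of $n$ used by the algorithm with $3n\le N$. We show first that $\Sigma\in\mathcal C_n$ with high probability.

Let $S'$ be the sample covariance matrix of the first block. By Bernstein's inequality, all entries of $D^{-1}S'D^{-1}-\Gamma$ have modulus at most $\lambda_1/8$, except with probability $2p^2\exp(-cn\lambda_1^2)\le e^{-4\ell}$. On this event, each sample correlation has error less than $\lambda_1\le\rho/2$, so $G$ is the true pattern and $\hat s\le s$. Moreover $1/2\le\hat D_{i,i}^2/D_{i,i}^2\le2$. The rescaled observations therefore have covariance $Q=\hat D^{-1}\Sigma\hat D^{-1}\in\mathcal S_G$, with $\mathrm{cond}(Q)\le4M/\epsilon$.

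Each use of Lemma 2 below is conditional on the data used before it. We claim that, unless the first part in Step 2 does not fit,

$$
\tfrac12(Q+\nu I)\preceq W\preceq\tfrac32(Q+\nu I) \tag{A2}
$$

for some $\nu\ge0$. If $n\ge K(p+\ell^4)$, this holds with $\nu=0$, by Lemma 2 with the full pattern and weight $Q$.

Otherwise put $\nu_j=2^{-j}\|H_0\|$. Lemma 2 with weight $I$ gives $\|H_0-Q\|\le\|Q\|/4$ for large $K$. Thus $3/4\le\nu_0/\|Q\|\le5/4$, and (A2) holds for $(W_0,\nu_0)$. Suppose that it holds for $(W_j,\nu_j)$. Then

$$
Q\preceq2W_j,\qquad \mathrm{cond}(W_j)\le3(1+\|Q\|/\nu_j)\le7\cdot2^j .
$$

For $j<J$ and large $K$, Lemma 2 and the choice of $n_{j+1}$ give

$$
\pm(H_{j+1}-Q)\preceq\tfrac16W_j\preceq\tfrac14(Q+\nu_jI)\preceq\tfrac12(Q+\nu_{j+1}I).
$$

This is (A2) for $(W_{j+1},\nu_{j+1})$, so the claim holds with $\nu=\nu_J$.

In both cases $Q\preceq2W$ and $n\ge\hat d+\ell^4$; in the second case the latter follows from $n\ge n_J$. Lemma 2 applied to the third block now shows that $\Sigma\in\mathcal C_n$. If the first part does not fit, this inclusion holds by definition. Over all $n$ we have excluded at most $T(T+3)$ events, each of probability at most $(pT)^{-4}$. Their total probability is at most $(pT)^{-1}$, and we work outside them from now on.

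Let $n$ be the largest power of two with $3n\le N$, so that $n>N/6$. For large $C_0$, the algorithm uses this $n$ and completes Step 2, since $s\le d$. All the sets up to $\mathcal C_n$ contain $\Sigma$, so $\hat\Sigma\in\mathcal C_n$. In particular, $\hat\Sigma\in\mathcal S_G$.

We next show that $\nu\le40K\lambda_{\min}(Q)$ for this $n$. Only the case $n<K(p+\ell^4)$ needs attention. For large $C_0$, this case forces $d=sM/\epsilon\le n$. By the maximality of $J$,

$$
n<K\{2^{J+2}\hat s+(J+2)\lceil\ell^4\rceil\}.
$$

Since $2^J\le T$, the contribution of the second term is at most $8K\ell^5\le n/2$. Hence $2^J>n/(8Ks)$, and

$$
\nu\le10Ks\|Q\|/n\le40K\lambda_{\min}(Q).
$$

It follows from (A2) that $W\preceq CQ$. It also follows that $\mathrm{cond}(W)\le3\,\mathrm{cond}(Q)$, so $\hat d\le12d$. Both $\Sigma$ and $\hat\Sigma$ lie in $\mathcal C_n$, whence

$$
\pm\hat D^{-1}(\hat\Sigma-\Sigma)\hat D^{-1}\preceq2K\{\psi(12d)/n\}^{1/2}W\preceq C\{\psi(d)/N\}^{1/2}Q .
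$$

This proves (a), with a constant that does not grow with $C_0$. Increasing $C_0$ ensures that $L=L(\hat\Sigma)\le1/2$.

The matrix $B=\Sigma^{1/2}\hat\Sigma^{-1}\Sigma^{1/2}$ then satisfies $\|B-I\|\le2L$ and $\lambda_{\min}(B)\ge2/3$. Part (b) follows because $\|D\Sigma^{-1/2}\|^2=\|\Gamma^{-1}\|\le1/\epsilon$. For (c), let $u$ be the unit vector proportional to $\Sigma^{-1/2}\mu$. Then

$$
\mathrm{Reg}(\hat w)=\frac{\|Bu-(u^{\rm T}Bu)u\|^2}{(u^{\rm T}Bu)^2}\le9L^2 . \qquad\square
$$

For the lower bounds we need expander graphs. There is an absolute constant $\gamma>0$ such that, for every power of two $m\ge2$, some connected simple graph on $m$ vertices has degrees at most three and a Laplacian $\Lambda$ whose non-zero eigenvalues lie in $[\gamma,6]$. Indeed, the second adjacency eigenvalue of a uniformly random cubic graph is at most $2^{3/2}+o(1)$ with probability tending to one (Friedman, 2008; Bordenave, 2020). For the finitely many remaining $m$, a path will do. Below, $1_b$ denotes the vector of $b$ ones.

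LEMMA 3. *Let $\epsilon\le1/8$, let $b\ge1$ be an integer, and let $m$ be a power of two with $2\le m\le b/\epsilon$. Define*

$$
A^\circ=2\epsilon I+\tfrac1{24}\Lambda\otimes1_b1_b^{\rm T},\qquad u=(mb)^{-1/2}1_{mb},
$$

$$
y_v=(2\epsilon m/b)^{1/2}e_v\otimes1_b,\qquad x_v=(A^\circ)^{-1/2}y_v\qquad(v=1,\ldots,m).
$$

*Then $A^\circ$ has at most $4b$ non-zero entries per row, diagonal entries at most $3/8$, and eigenvalues in $[2\epsilon,b/2]$. Moreover,*

$$
A^\circ u=2\epsilon u,\qquad u^{\rm T}x_v=1,\qquad \|x_v\|^2\le C_*=1+48/\gamma .
$$

*Proof.* All claims but the last follow directly from the degree bound, $\|\Lambda\|\le6$ and $\Lambda1_m=0$. For the last, separating the constant eigenvector of $\Lambda$ gives

$$
\|x_v\|^2=2\epsilon m\{(2\epsilon I+b\Lambda/24)^{-1}\}_{v,v}\le2\epsilon m\left(\frac1{2\epsilon m}+\frac{24}{b\gamma}\right)\le C_* . \qquad\square
$$

Theorems 2 and 4 use matrices of the following form. Let $A_0=\mathrm{diag}(A_1,A_2)$ and $B$ be known positive-definite matrices of equal size, with $(A_0)_{i,i}+B_{i,i}=2$. For an unknown matrix $\Delta$, put

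$$
A=\begin{pmatrix}A_1&\Delta\\ \Delta^{\rm T}&A_2\end{pmatrix},\qquad
\Gamma=\frac12\begin{pmatrix}A+B&A-B\\ A-B&A+B\end{pmatrix},\qquad
R=A_1^{-1/2}\Delta A_2^{-1/2}, \tag{A3}
$$

and pad $\Gamma$ with an identity block to reach size $p$. The diagonal of $\Gamma$ consists of ones. Taking normalized sums and differences of the two halves is a fixed orthogonal change of coordinates that turns $\Gamma$ into $\mathrm{diag}(A,B,I)$. If $\|R\|\le1/2$, then $A_0/2\preceq A\preceq3A_0/2$.

LEMMA 4. *In (A3), assume that $\|R\|\le1/2$, and let $P_i$ be the orthogonal projection on to the eigenspace of $A_i$ with eigenvalue $2\epsilon$. From an estimator $\hat\Sigma$, or $\hat\Omega$, one can construct an estimator $\hat R$ such that, respectively,*

$$
\|\hat R-P_1RP_2\|\le\tfrac32L(\hat\Sigma),\qquad
\|\hat R-P_1RP_2\|\le2\epsilon\|\hat\Omega-\Gamma^{-1}\|+\tfrac43\|R\|^3 .
$$

*Proof.* Change coordinates as above. Let $\hat A$ be the block of $\hat\Sigma$ corresponding to $A$, and let the subscript $12$ indicate the position of $\Delta$. We have $\pm(\hat A-A)\preceq L(\hat\Sigma)A\preceq\frac32L(\hat\Sigma)A_0$. Hence $\hat R=P_1A_1^{-1/2}\hat A_{12}A_2^{-1/2}P_2$ satisfies the first bound.

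Block inversion gives $(A^{-1})_{12}=-A_1^{-1/2}(I-RR^{\rm T})^{-1}RA_2^{-1/2}$. Since $\|(I-RR^{\rm T})^{-1}R-R\|\le\frac43\|R\|^3$, the estimator $\hat R=-2\epsilon P_1\hat\Omega_{12}P_2$ satisfies the second bound. □

We also use Assouad's argument in the following form. Suppose that the prior contains $k$ independent uniform bits. For each bit, suppose that the two laws of the data are within total variation distance $1/10$, conditionally on some prior variables independent of that bit. Then any rule guesses each bit wrongly with probability at least $0.45$. As the number of errors is at most $k$,

$$
\mathrm{pr}(\text{at least }k/10\text{ bits are guessed wrongly})\ge0.35 \tag{A4}
$$

under the prior, and hence under some parameter value.

*Proof of Theorem* 2. Put $b=\lfloor M/10\rfloor$ and $g=\lfloor s/(10b)\rfloor$. Let $m$ be the largest power of two not exceeding $\min\{b/\epsilon,\ p/(4gb)\}$, and put $k=mgb$. The assumptions imply

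$$
b\ge M/20,\qquad gb\ge s/20,\qquad 1\le g\le2s/M,\qquad m\ge2,\qquad k\ge d/800 .
$$

In (A3), take $A_1=A^\circ$ and $A_2=2\epsilon I_k$. We call their coordinates core and satellite coordinates. Each vertex has $b$ core coordinates, and we assign to it $gb$ satellites, arranged in $g$ groups of size $b$. Let $v(j)$ be the vertex of satellite $j$. Put

$$
\delta=a\min(N^{-1/2},k^{-1/2}),
$$

where $a\in(0,1)$ is a small absolute constant. For $\theta\in\{-1,1\}^k$, let the $j$th column of $\Delta$ be $(2\epsilon)^{1/2}\delta\theta_jy_{v(j)}$. The $j$th column of $R$ is then $\delta\theta_jx_{v(j)}$. By Lemma 3,

$$
R^{\rm T}u=\delta\theta,\qquad \|R\|^2\le\|R\|_F^2\le C_*k\delta^2\le C_*a^2\le1/4 . \tag{A5}
$$

We choose $B$ so that no non-zero correlation is small. The matrix

$$
F_g=\begin{pmatrix}1&g^{-1/2}1_g^{\rm T}\\ g^{-1/2}1_g&I_g\end{pmatrix} \tag{A6}
$$

has eigenvalues in $[0,2]$. Form the block-diagonal matrix that equals $\frac12F_g\otimes1_b1_b^{\rm T}$ on the coordinates of each vertex, with the core listed first. Let $B$ be this matrix plus the diagonal matrix with entries $3/2-(A_0)_{i,i}\in[1,3/2]$. Then $(A_0)_{i,i}+B_{i,i}=2$.

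We now check that $\Gamma\in\mathcal U(s,\epsilon,M,\rho)$. Before padding, its size is $2m(1+g)b\le p$. The eigenvalues of $A$ lie in $[\epsilon,b]$ and those of $B$ in $[1,b+3/2]$, so (ii) holds. Each row of $\Gamma$ has at most $2(4b+gb)\le s$ non-zero entries. The non-zero entries of $\Delta$ have modulus $2\epsilon\delta(m/b)^{1/2}\le g^{-1/2}/4$. The entries $(A_{i,l}\pm B_{i,l})/2$ therefore satisfy the following bounds, and vanish for all other pairs.

| Pair $(i,l)$ | Lower bound on the modulus |
|---|---|
| $i=l$ | $5/8$ |
| Distinct core coordinates at one vertex | $3/16$ |
| Core coordinates at adjacent vertices | $1/48$ |
| Distinct satellites in one group | $1/4$ |
| A core coordinate and a satellite at one vertex | $g^{-1/2}/8$ |

Each bound is at least $g^{-1/2}/48\ge(M/s)^{1/2}/70$. Thus (iii) holds, and the pattern does not depend on $\theta$.

The matrix $\tilde A=A_0^{-1/2}AA_0^{-1/2}$ has eigenvalues in $[1/2,3/2]$. Changing one sign of $\theta$ alters it by at most $8C_*\delta^2$ in squared Frobenius norm. The Kullback–Leibler divergence between the two laws of the sample is therefore at most $CN\delta^2\le Ca^2$. For small $a$, Pinsker's inequality shows that (A4) applies. Taking signs, we conclude that any real-valued estimator $\hat\theta$ satisfies

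$$
\delta\|\hat\theta-\theta\|\ge\delta(k/10)^{1/2} \tag{A7}
$$

with probability at least $1/3$, for some $\theta$.

In Lemma 4 we have $P_1u=u$ and $P_2=I$. The estimator $\hat\theta=\hat R^{\rm T}u/\delta$ thus satisfies $\delta\|\hat\theta-\theta\|\le\|\hat R-P_1RP_2\|$. By (A5), $\frac43\|R\|^3\le Ca^2k^{1/2}\delta$, which is at most half the right-hand side of (A7) for small $a$. Since $k^{1/2}\delta\ge cr$, parts (a) and (b) follow.

For (c), choose $\mu$ so that, in the coordinates that turn $\Gamma$ into $\mathrm{diag}(A,B,I)$, it equals $(2\epsilon)^{1/2}u$ on the core of $A$ and zero elsewhere. Given a portfolio $w$, let $w_A$ be its part corresponding to $A$. Write $z=A_0^{1/2}w_A$, with core part $z_1$ and satellite part $z_2$. The constraint becomes $u^{\rm T}z_1=1$.

The optimal portfolio vanishes outside the $A$ block. It has variance $\{u^{\rm T}(I-RR^{\rm T})^{-1}u\}^{-1}\le1$, and

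$$
z_{*,1}=\frac{(I-RR^{\rm T})^{-1}u}{u^{\rm T}(I-RR^{\rm T})^{-1}u},\qquad z_{*,2}=-R^{\rm T}z_{*,1}.
$$

The vector $z_{*,1}-u$ is the component of $(I-RR^{\rm T})^{-1}u$ orthogonal to $u$, divided by a number at least one. Its norm is thus at most $\frac43\|R\|^2$, so $\|z_{*,2}+\delta\theta\|\le\frac43\|R\|^3$. Since $\lambda_{\min}(\tilde A)\ge1/2$, we also have $\mathrm{Reg}(\hat w)\ge\|\hat z_2-z_{*,2}\|^2/2$. Applying (A7) to $\hat\theta=-\hat z_2/\delta$ proves (c). □

*Proof of Theorem* 3. Put $b=\lfloor s/3\rfloor$ and $q=\lfloor p/(3b)\rfloor$. Then $q\ge1$, and $\log(eq)$ is of the same order as $\log(ep/s)$. With $F_2$ as in (A6), let $\Gamma$ consist of $q$ diagonal blocks equal to

$$
\epsilon I+(1-\epsilon)F_2\otimes1_b1_b^{\rm T},
$$

padded with an identity block. For $\epsilon\le1/4$, this matrix belongs to $\mathcal U(s,\epsilon,s,1/2)$. In each block,

$$
u=\tfrac12(2^{1/2},-1,-1)^{\rm T}\otimes b^{-1/2}1_b
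$$

is a unit eigenvector with eigenvalue $\epsilon$.

Within a block, the only zeros lie between the second and third groups of $b$ assets. The sums of these two groups, divided by $b^{1/2}$, are independent with variance $\tau=\epsilon+(1-\epsilon)b\ge s/12$. Write their $N$ observations as $\tau^{1/2}\xi$ and $\tau^{1/2}\eta$. Imposing the zeros removes their sample covariance from the quadratic form, so

$$
u^{\rm T}S_Gu=u^{\rm T}Su-\frac{\tau}{2N}\xi^{\rm T}\eta=u^{\rm T}Su-\frac{\tau\|\xi\|\zeta}{2N},
$$

where $\zeta=\xi^{\rm T}\eta/\|\xi\|$ is standard normal and independent of $\xi$.

Select the block with the largest $\zeta$. With probability at least $0.45$, it has $\zeta\ge c\{\log(eq)\}^{1/2}$. The selection is independent of the vectors $\xi$, so the selected block has $\|\xi\|^2\ge N/2$ with probability at least $0.95$. In every block, $Nu^{\rm T}Su/\epsilon$ has the $\chi^2_N$ distribution. By a union bound, with probability at least $0.95$ all blocks satisfy

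$$
u^{\rm T}Su\le\epsilon\big[1+C\{\log(eq)/N\}^{1/2}\big].
$$

If the constant $c$ in the theorem is small enough, these three events imply $u^{\rm T}S_Gu\le\epsilon(1-x)$ for the selected block. They hold together with probability at least $0.35$, which gives (a) and (b). If $S_G$ is positive-definite, then $u^{\rm T}S_G^{-1}u\ge(u^{\rm T}S_Gu)^{-1}\ge(1+x)/\epsilon$, which gives (c). □

*Proof of Theorem* 4. Use Lemma 3 with $b=1$ and with $m$ the largest power of two not exceeding $1/\epsilon$. Put $g=\lfloor s/2\rfloor-4$, $k=mg$ and $q=\lfloor p/(10m)\rfloor$. The assumptions imply

$$
s/(22\epsilon)\le k\le p^{1/4}/2,\qquad q\ge p^{3/4}/2,\qquad p\ge80^4 . \tag{A8}
$$

In (A3), take $A_1=I_q\otimes A^\circ$ and $A_2=I_{4q}\otimes A^\circ$, and let $B$ be diagonal with $B_{i,i}=2-(A_0)_{i,i}$. Assign to each $j\in\{1,\ldots,k\}$ a vertex $v(j)$, using every vertex $g$ times.

Let $\pi$ be uniform on the $q\times k$ arrays with entries in $\{1,\ldots,4q\}$ and no repetition in any row or column. Such arrays exist, for example $\pi_{\alpha,j}=\alpha+j$. Independently, let $\theta$ be uniform on $\{0,1\}^q$. For a small absolute constant $a$, put

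$$
\delta=a\min\{(\log p/N)^{1/2},\,1/k\}.
$$

Let the $m\times m$ block of $\Delta$ in position $(\alpha,\pi_{\alpha,j})$ be $\delta\theta_\alpha y_{v(j)}y_{v(j)}^{\rm T}$, and let all other blocks vanish.

Each non-zero block has one non-zero entry. By the restriction on $\pi$, every row and column of $\Delta$ has at most $g$ non-zero entries, so every row of $\Gamma$ has at most $2(4+g)\le s$. The non-zero blocks of $R$ have the form $\delta x_vx_v^{\rm T}$, with rank one and norm at most $C_*\delta$. There are at most $k$ of them in each block row and each block column. Hence $\|R\|\le C_*k\delta\le1/2$ for small $a$, and $\Gamma\in\mathcal U(s,\epsilon,2,0)$.

Fix $\alpha$, and condition on the other bits and the other rows of $\pi$. Only the observations in the $A$ block are informative, and we whiten them by $A_0^{-1/2}$. Let $\mathbb P_0$ be their law when $\theta_\alpha=0$; it does not depend on row $\alpha$ of $\pi$. Let $\mathbb P_\omega$ be their law when $\theta_\alpha=1$ and that row equals $\omega$, and let $R_\omega$ be the corresponding block row of $R$. Write $R_-$ for the remaining block rows, and put $\Theta=(I-R_-^{\rm T}R_-)^{-1}$.

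For symmetric matrices $H,H'$ of norm less than one, the centred Gaussian densities satisfy $\int\phi_{I+H}\phi_{I+H'}/\phi_I=\det(I-HH')^{-1/2}$. Under $\mathbb P_0$, block $\alpha$ is independent of the other coordinates, and $\mathbb P_\omega$ changes only their cross-covariance. Whitening under $\mathbb P_0$ and applying this identity gives

$$
\int\frac{d\mathbb P_\omega\,d\mathbb P_{\omega'}}{d\mathbb P_0}=\det(I-Z)^{-N},\qquad Z=R_\omega\Theta R_{\omega'}^{\rm T}.
$$

Here $\|Z\|\le1/3$, so the power series of the logarithm bounds $-\log\det(I-Z)$ by twice the nuclear norm of $Z$. Expanding $Z$ into its rank-one terms yields

$$
\det(I-Z)^{-N}\le\exp\Big(t\sum_{j=1}^kz_{\omega_j}\Big),\qquad t=2C_*^2N\delta^2,\qquad z_\beta=\sum_{j=1}^k\|\Theta_{\beta,\omega'_j}\|,
$$

where $\Theta_{\beta,\beta'}$ denotes an $m\times m$ block.

By the Neumann series, the block norms in any block row or column of $\Theta$ sum to at most $\sum_{i\ge0}(C_*k\delta)^{2i}\le2$. Since the entries of $\omega'$ are distinct, $0\le z_\beta\le2$ and $\sum_\beta z_\beta\le2k$. By convexity,

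$$
\sum_\beta(e^{tz_\beta}-1)\le k(e^{2t}-1).
$$

Given all the other entries of $\pi$, the entry $\omega_j$ is uniform on at least $4q-q-k\ge2q$ values. Averaging over the later entries of its row shows that, given $\omega_1,\ldots,\omega_{j-1}$, it takes each value with probability at most $1/(2q)$. Successive conditioning therefore gives, for every fixed $\omega'$,

$$
E\exp\Big(t\sum_jz_{\omega_j}\Big)\le\left\{1+\frac{k(e^{2t}-1)}{2q}\right\}^k\le\exp\left(\frac{k^2e^{2t}}{2q}\right).
$$

Choose $a$ so that $e^{2t}\le p^{1/8}$. By (A8), the chi-squared divergence of the mixture of the $\mathbb P_\omega$ from $\mathbb P_0$ is at most $\exp(p^{-1/8}/4)-1<0.04$. Their total variation distance is thus below $1/10$, and (A4) applies to the $q$ bits. Rounding to the nearest bit shows that any real-valued estimator satisfies $\|\hat\theta-\theta\|\ge(q/40)^{1/2}$ with probability at least $1/3$, for some $(\theta,\pi)$.

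Finally, put $U=I_q\otimes u$ and $y=1_{4q}\otimes u$. Then $P_1U=U$, $P_2y=y$, $\|U\|=1$ and $\|y\|=2q^{1/2}$. Lemma 3 gives $U^{\rm T}Ry=k\delta\theta$. Applying the preceding bound to $\hat\theta=U^{\rm T}\hat Ry/(k\delta)$ yields

$$
\|\hat R-P_1RP_2\|\ge k\delta/160^{1/2}.
$$

For small $a$, the remainder $\frac43\|R\|^3\le Ca^2k\delta$ is at most half of this. Since $k\delta\ge cr$, both claims follow from Lemma 4. □
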